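# One Bit per Agent Suffices for Scalable Cooperative Reinforcement Learning on Every Directed Coordination Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative multi-agent reinforcement learning (MARL) on a directed coordination graph, an agent can obtain its policy gradient from its local value-function, the total return of the agents that it reaches. These sets of agents may be large and may overlap arbitrarily, so the known sample and communication costs grow with the network. We give a zeroth-order algorithm in which each agent receives at most one bit per episode, from one neighbor. For any bounded returns, after $K$ episodes a graph-weighted per-agent squared gradient of the Gaussian-smoothed objective is $O(K^{-1/2})$. The constant does not depend on the graph, the number $N$ of agents, or the policy dimension. This rate is optimal, even for centralized learners, on every graph in which some agent reaches all others. We also show that local value-functions cannot be evaluated cheaply by deterministic means. On some graphs with $4N$ edges, every unbiased deterministic evaluation over these edges either sends $N^{2-\epsilon}$ bits or gives up locality.

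## I. Introduction

Distributed MARL algorithms commonly estimate the global reward by consensus [3], [4]. The global reward says little about any one agent in a large network. Jing, Bai, George, Chakrabortty and Sharma [1] observed that a directed coordination graph offers an exact alternative: the gradient of agent $i$ involves only the rewards of its descendants. They combined the resulting *local value-function* with zeroth-order optimization (ZOO). Two difficulties remain. Their episode bound is cubic in the total policy dimension, so it grows with the network. Their communication graph is the reversed transitive closure of the coordination graph, and they ask how its links can be reduced.

Later work evaluates local value-functions by local consensus or truncates them [2], and refines the dependency sets for actor-critic and policy gradient methods [5], [6]. The gains come from each agent affecting few others. Methods based on spatial decay [7], [8] require small neighborhoods and incur a truncation error. To our knowledge, no earlier guarantee for local value-functions is uniform over directed graphs.

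This paper removes both difficulties with one mechanism. In each episode the agents are put in a common random order. Each agent uses a one-bit quantization of the return of its first descendant in this order. Our results are the following.

1. On every directed graph, $K$ episodes reduce the per-agent stationarity measure (2) to $14B^2/(\delta^2\sqrt K)$, where $B$ bounds a single agent's return and $\delta$ is the exploration radius (Theorem 1). No continuity, spatial decay or degree bound is assumed. An episode uses at most $N-1$ one-bit messages.

2. The main obstacle is that the ancestors of one agent may follow many different, dependent feedback bits. We prove that, on average, these bits together move the ancestors' update by at most one bit of relative entropy, whatever the graph (Lemma 3).

3. The rate is optimal up to an absolute constant on every graph in which some agent reaches all others (Theorem 2). On the ring studied in [1], any method that uses only the global return needs $\Omega(N/\log N)$ episodes, and any method needs $\Omega(N)$ bits (Proposition 1).

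4. On some sparse graphs, no deterministic routing or coding over the coordination links gives an unbiased local evaluation with $N^{2-\epsilon}$ bits (Theorem 3). Thus deterministic link reduction cannot in general save much communication, whereas sampling always does.

Several tools are borrowed. Sampling from reachable sets through a common random order is due to Cohen [9]. The telescoping of conditional entropies in Lemma 3 follows the pinning arguments of Montanari [10] and Raghavendra and Tan [11]. Gaussian smoothing is analyzed in [12]. Radii that shrink during optimization appear in [13], and our exchange of exploration variance for update noise is the Gaussian martingale familiar from stochastic localization [14]. Theorem 3 adapts the induced matching construction of Alon, Moitra and Sudakov [15], which builds on work of Fox and Loh. A related gap between reachability and summation, for monotone circuits, is studied in [16].

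Section II states the problem. Section III constructs the sampled local value-function and its communication graph. Section IV presents the algorithm, its convergence, and two lower bounds. Section V treats the ring example, and Section VI concludes.

**Notation**: For a vector $x$ with one block per agent, $x_U$ collects the blocks in $U$, and $\nabla_i$ is the gradient in block $i$. The standard Gaussian measure, in any dimension, is $\mu$. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, in nats unless bits are specified. We write $\mathrm{KL}(X\|\mu)$ for the relative entropy of the law of $X$.

## II. Problem Formulation

### A. Cooperative MARL on a Directed Graph

We use the model of [1]. The coordination graph $\mathcal G_C=(\mathcal V,\mathcal E_C)$ is any directed graph on $\mathcal V=\{1,\dots,N\}$. Let $\mathcal I_i$ consist of $i$ and its in-neighbors.

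- Agent $i$ draws its action from a policy with parameter $\theta_i\in\mathbb R^{d_i}$, given the states of the agents in $\mathcal I_i$.
- Its next state is drawn given the states and actions of the agents in $\mathcal I_i$.
- These draws are conditionally independent across agents. The initial joint state has an arbitrary fixed law.
- The return of agent $j$ in an episode is $W_j=\sum_{t<T}\gamma^tr_{j,t}(s_{j,t},a_{j,t})$.

All spaces are standard Borel and all maps are jointly measurable. Put $d=\sum_id_i$, $J_j(\theta)=\mathbb E W_j$ and $J=\sum_jJ_j$. The agents seek to maximize $J$.

**Assumption 1.** $|W_j|\le B$ for every agent $j$ and every $\theta$.

Corollary 1 will replace this by a second moment bound. Let $D_i$ be the set of vertices reachable from $i$, and $A_j$ the set of vertices that reach $j$. Each set includes the vertex itself, and $j\in D_i$ if and only if $i\in A_j$. The local value-function of [1] is $\hat J_i=\sum_{j\in D_i}J_j$.

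### B. Per-Agent Stationarity

As in [1], we study the smoothed objective $J^\delta(\theta)=\mathbb E J(\theta+\delta u)$ with $u\sim\mu$. It is the exact value of the policy that perturbs its parameters at the start of each episode. For bounded measurable $J_j$, differentiating the Gaussian density gives

$$\nabla J_j^\delta(\theta)=\delta^{-1}\,\mathbb E[J_j(\theta+\delta u)\,u].\tag{1}$$

The squared gradient of the average reward $J^\delta/N$ is a poor measure of progress. For $N$ decoupled agents it is $O(1/N)$ before any learning. We use instead

$$\Gamma(\theta,\delta)=\frac1N\sum_{i\in\mathcal V}\frac{\|\nabla_iJ^\delta(\theta)\|^2}{|D_i|}.\tag{2}$$

This measure always dominates $\|\nabla J^\delta/N\|^2$, with equality on strongly connected graphs. If all $|D_i|\le D$, it is within a factor $D$ of the mean squared gradient of an agent.

In general, measure a parameter change $h$ by the mean squared change that a reward sees, $\frac1N\sum_j\|h_{A_j}\|^2=\frac1N\sum_i|D_i|\|h_i\|^2$. Then $\sqrt\Gamma$ is the largest first-order gain in average reward from a change of unit size. Remark 2 shows that the weights $1/|D_i|$ are the largest that allow a uniform guarantee.

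**Lemma 1.** *The following statements hold.*

*(i) There is a random element $\xi$, whose law does not depend on $\theta$, such that each $W_j$ is a function of $(\theta_{A_j},\xi)$. Hence $\nabla_iJ^\delta=\nabla_i\hat J_i^\delta$.*

*(ii) For any measurable functions $J_j(\theta_{A_j})$ with $|J_j|\le B$, we have $\Gamma(\theta,\delta)\le B^2/\delta^2$.*

*Proof.* Statement (i) is a pathwise form of [1, Lemma 1]. Generate each action and each transition from its own uniform variable, and let $\xi$ collect these variables and the initial state. The set $A_j$ contains the in-neighbors of all its members. By induction on time, its states and actions are functions of $(\theta_{A_j},\xi)$.

For (ii), the Cauchy–Schwarz inequality gives

$$N\Gamma\le\sum_i\sum_{j\in D_i}\|\nabla_iJ_j^\delta\|^2=\sum_j\|\nabla J_j^\delta\|^2.$$

Each term on the right is at most $B^2/\delta^2$, by (1) and Bessel's inequality. ∎

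## III. Sampled Local Value-Function and Communication Graph Design

### A. Leaders and the Learning Graph

Consider an episode played with parameter $\theta+\delta u$, where $u\sim\mu$. Agent $j$ rounds its return to a bit $b_j\in\{-1,1\}$, taking $b_j=1$ with probability $(1+W_j/B)/2$. We include the rounding variables in $\xi$, so that $b_j$ is a function of $(u_{A_j},\xi)$.

Draw a uniformly random order of $\mathcal V$, independently of $(u,\xi)$. The *leader* $\ell(i)$ of agent $i$ is the first member of $D_i$ in this order. The update direction of agent $i$ is

$$v_i=b_{\ell(i)}\,u_i.\tag{3}$$

**Assumption 2.** Between episodes, an agent can send messages to its in-neighbors in $\mathcal G_C$. The agents know the graph and share a seed that generates the orders.

**Lemma 2.** *(i) $\mathbb Ev_i=\dfrac{\delta}{B|D_i|}\nabla_iJ^\delta(\theta)$.*

*(ii) All agents can obtain their leaders' bits with at most $N-1$ one-bit messages in total, each agent receiving at most one.*

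*Proof.* The leader $\ell(i)$ is uniform on $D_i$ and independent of $(u,\xi)$. Also $\mathbb E[b_j\mid u]=J_j(\theta+\delta u)/B$. Statement (i) follows from (1) and Lemma 1(i).

For (ii), an agent that is its own leader needs no message, and the first agent in the order is such an agent. Suppose that $\ell(i)=j\ne i$, and let $i'$ follow $i$ on a shortest path to $j$. Then $j\in D_{i'}\subseteq D_i$, so $\ell(i')=j$. By induction on the distance to $j$, agent $i'$ obtains $b_j$ and can forward it to $i$. ∎

The learning graph of an episode is therefore a forest. The proof allows the forest to be chosen inside any subgraph with the same reachability as $\mathcal G_C$, such as the transitive reduction of an acyclic graph. The forests do not depend on the data and can be computed in advance.

Knowledge of the graph and the shared seed serve only to obtain the count $N-1$. Without them, each agent can attach an independent uniform priority to its bit and forward the pair of smallest priority that it has seen. This produces the same law for the leaders.

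### B. The Information Carried by the Feedback

The reward of agent $j$ is affected by $v_{A_j}$. If all ancestors of $j$ share one leader, then $v_{A_j}=\pm u_{A_j}$ has density at most $2$ with respect to $\mu$. In general they have many leaders, and the bit of one leader may depend on the perturbations of another leader's followers. The next lemma shows that, on average, this costs nothing.

**Lemma 3.** *For each $j$, let $b_j$ be any measurable $\{-1,1\}$-valued function of $u_{A_j}$, and define $v$ by (3). Then*

$$\frac1N\sum_{j\in\mathcal V}\mathbb E\,\mathrm{KL}(v_{A_j}\|\mu)\le\ln2,$$

*where the relative entropy is computed for a fixed order and the expectation is over the order.*

*Proof.* Let $j_0,j_1,j_2,\dots$ be independent and uniform on $\mathcal V$. Order the agents by their first appearance in $j_1,j_2,\dots$; this order is uniform. Define

$$U_0=\varnothing,\qquad U_r=A_{j_1}\cup\dots\cup A_{j_r},\qquad C_r=U_r\setminus U_{r-1}.$$

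Almost surely the sets $C_r$ partition $\mathcal V$, and every agent in $C_r$ has leader $j_r$. Since $b_{j_1},\dots,b_{j_r}$ are functions of $u_{U_r}$, so is $v_{U_r}$. For $U\subseteq\mathcal V$, put $h_j(U)=H(b_j\mid u_U)$. This quantity lies in $[0,\ln2]$ and is nonincreasing in $U$.

Fix the sequence $j_1,j_2,\dots$ and a set $A\subseteq\mathcal V$. By the chain rule, $\mathrm{KL}(v_A\|\mu)$ is the sum over $r$ of the expected relative entropy of $v_{A\cap C_r}$ given $v_{A\cap U_{r-1}}$. By convexity, the $r$-th term can only increase if we condition on the finer information $(u_{U_{r-1}},b_{j_r})$.

Given that information, $v_{A\cap C_r}$ is a fixed sign times $u_{A\cap C_r}$, and $\mu$ is symmetric. Moreover, $u_{A\cap C_r}$ has law $\mu$ and is independent of $u_{U_{r-1}}$. The $r$-th term is therefore at most

$$I(b_{j_r};u_{A\cap C_r}\mid u_{U_{r-1}})\le h_{j_r}(U_{r-1})-h_{j_r}(U_{r-1}\cup A).$$

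Now take $A=A_{j_0}$ and average over all indices. Given $j_1,\dots,j_{r-1}$, the indices $j_0$ and $j_r$ are exchangeable. Hence

$$\mathbb E\big[h_{j_r}(U_{r-1})-h_{j_r}(U_{r-1}\cup A_{j_0})\big]=\mathbb E\big[h_{j_0}(U_{r-1})-h_{j_0}(U_r)\big].$$

All terms are nonnegative, so summation and expectation commute. The sum over $r$ telescopes to at most $\mathbb Eh_{j_0}(\varnothing)\le\ln2$. ∎

## IV. Distributed RL via ZOO

### A. Distributed RL Based on One-Bit Evaluation

The algorithm moves along (3). It also lowers the exploration variance by exactly the second moment of the step in each coordinate.

**Algorithm 1** (One-Bit Distributed RL)

**Input**: $\theta^0$, radius $\delta_0=\delta$, step-size $\eta\in(0,1)$, number of episodes $K$.

For $k=0,\dots,K-1$:

1. Each agent $i$ samples $u_i^k\sim\mathcal N(0,I_{d_i})$ and plays one episode with parameter $\theta_i^k+\delta_ku_i^k$.
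2. Each agent $j$ rounds its return to $b_j^k$.
3. A fresh order is drawn, and each agent $i$ obtains $b^k_{\ell(i)}$ as in Lemma 2.
4. Each agent sets $\theta_i^{k+1}=\theta_i^k+\eta\,\delta_k\,b^k_{\ell(i)}u_i^k$ and $\delta_{k+1}=\delta_k\sqrt{1-\eta^2}$.

**Output**: $(\theta^k,\delta_k)$ for a common uniformly random $k\in\{0,\dots,K-1\}$.

### B. Convergence Result

A step has length about $\eta\delta_k\sqrt d$, so a Taylor expansion would bring in the dimension. We expand the Ornstein–Uhlenbeck operator instead:

$$P_\rho f(z)=\mathbb E f\big(\rho z+\sqrt{1-\rho^2}\,u\big),\qquad u\sim\mu,\quad 0\le\rho\le1.$$

We use three standard facts.

- If $f=\sum_{l\ge0}f^{(l)}$ is the orthogonal decomposition of $f\in L^2(\mu)$ by Hermite degree, then $P_\rho f=\sum_l\rho^lf^{(l)}$.
- Nelson's inequality [17] states that $\|P_\rho f\|_{L^p(\mu)}\le\|f\|_{L^2(\mu)}$ for $p\ge2$ and $\rho\le(p-1)^{-1/2}$.
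- The Donsker–Varadhan inequality states that $\mathbb Eg(X)\le\mathrm{KL}(X\|\mu)+\ln\int e^g\,d\mu$ whenever $g(X)$ is integrable.

**Lemma 4.** *Let $|f|\le1$, $a=\int f(z)z\,d\mu(z)$ and $\eta\in(0,1)$. Define*

$$R(z)=P_\eta f(z)-\int f\,d\mu-\eta\langle a,z\rangle.$$

*Then every integrable random vector $X$ satisfies $\mathbb ER(X)\ge-12\eta^2\big(\mathrm{KL}(X\|\mu)+\ln2\big)$.*

*Proof.* In $L^2(\mu)$ we have $R=\sum_{l\ge2}\eta^lf^{(l)}$, so $\int R\,d\mu=0$. Let $p\ge2$ be an integer and put $\rho=(p-1)^{-1/2}$.

If $\eta\le\rho$, then $R=P_\rho\sum_{l\ge2}(\eta/\rho)^lf^{(l)}$, and Nelson's inequality gives $\|R\|_p\le\eta^2(p-1)$. If $\eta>\rho$, then $\|a\|\le1$ gives

$$\|R\|_p\le2+\eta\sqrt{p-1}\le3\eta^2(p-1).$$

Thus $\|R\|_p\le3\eta^2(p-1)$ in both cases. Since $(p-1)^p/p!\le e^{p-1}$,

$$\int e^{-R/(12\eta^2)}d\mu\le1+\sum_{p\ge2}\frac{(p-1)^p}{4^p\,p!}\le1+\frac1e\sum_{p\ge2}\Big(\frac e4\Big)^p<2.$$

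Apply the Donsker–Varadhan inequality to $g=-R/(12\eta^2)$. ∎

**Theorem 1.** *Let $\mathcal G_C$ be any directed graph, and let Assumptions 1 and 2 hold. Run Algorithm 1 with $\eta=\alpha/(3\sqrt K)$, where $0<\alpha\le1$. Then:*

*(i) For all $k\le K$, we have $\frac89\delta^2\le\delta_k^2\le\delta^2$ and*

$$\frac1N\mathbb EJ^{\delta_k}(\theta^k)\ge\frac1NJ^\delta(\theta^0)-2\alpha^2B.$$

*(ii) The iterates satisfy*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,\Gamma(\theta^k,\delta_k)\le\frac{14B^2}{\alpha\,\delta^2\sqrt K}.\tag{4}$$

*Proof.* The bound on the radii follows from $(1-\eta^2)^k\ge1-K\eta^2\ge8/9$.

Condition on the history before episode $k$. Define $f_j(z)=J_j(\theta^k+\delta_kz)/B$, and let $a_j$ and $R_j$ be the corresponding quantities of Lemma 4. Both $f_j$ and $R_j$ depend only on $z_{A_j}$. By (1), $a_j=\delta_k\nabla J_j^{\delta_k}(\theta^k)/B$. With $v$ as in (3), step 4 gives the exact identity

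$$\frac1BJ_j^{\delta_{k+1}}(\theta^{k+1})=P_\eta f_j(v)=\frac1BJ_j^{\delta_k}(\theta^k)+\eta\langle a_j,v\rangle+R_j(v).\tag{5}$$

For the linear terms, Lemma 2(i) yields

$$\sum_j\mathbb E\langle a_j,v\rangle=\frac{\delta_k}{B}\sum_i\langle\nabla_iJ^{\delta_k}(\theta^k),\mathbb Ev_i\rangle=\frac{N\delta_k^2}{B^2}\Gamma(\theta^k,\delta_k).$$

For the remainders, condition also on $\xi$ and on the order. Then $u$ still has law $\mu$, and each $b_j$ is a function of $u_{A_j}$. Apply Lemma 4 to $X=v_{A_j}$. Average over $j$ and the order using Lemma 3, and finally average over $\xi$. This gives

$$\frac1N\sum_j\mathbb ER_j(v)\ge-24\eta^2\ln2\ge-17\eta^2.$$

Averaging (5) over $j$ and over the history, we obtain

$$\frac1N\mathbb E\big[J^{\delta_{k+1}}(\theta^{k+1})-J^{\delta_k}(\theta^k)\big]\ge\frac{\eta\delta_k^2}{B}\,\mathbb E\Gamma(\theta^k,\delta_k)-17\eta^2B.\tag{6}$$

Since $\Gamma\ge0$ and $17K\eta^2\le2\alpha^2$, summing (6) proves (i). The left sides of (6) sum to at most $2B$ over $k<K$. Therefore

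$$\frac1K\sum_{k<K}\mathbb E\Gamma(\theta^k,\delta_k)\le\frac{9B^2}{8\delta^2}\Big(\frac2{\eta K}+17\eta\Big)=\frac{9B^2}{8\delta^2\sqrt K}\Big(\frac6\alpha+\frac{17\alpha}3\Big),$$

which implies (4). ∎

The analysis in [1] allows unbounded noise of finite variance. A uniform rate holds in that setting too.

**Corollary 1.** *Replace Assumption 1 by $\mathbb EW_j^2\le S^2$ for all $j$ and $\theta$. Run Algorithm 1 with $\alpha=1$ on returns clipped to $[-B,B]$, where $B=SK^{1/8}/4$. Then, for the unclipped objective, the left side of (4) is at most $4S^2/(\delta^2K^{1/4})$.*

*Proof.* Clipping changes $W_j$ by at most $W_j^2/(4B)$. It therefore changes $J_j$ by a function of $\theta_{A_j}$ bounded by $SK^{-1/8}$. Apply Theorem 1 to the clipped objective and Lemma 1(ii) to the difference. The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives the constant $2\cdot\frac{14}{16}+2\cdot\frac98=4$. ∎

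**Advantage Analysis.** By Lemma 1(ii), $B^2/\delta^2$ is the a priori bound on $\Gamma$. Theorem 1 reduces it by any factor $\epsilon$ using $\lceil196/\epsilon^2\rceil$ episodes, and at most that many received bits per agent. The same step-size works for every network.

These statements concern a given radius $\delta$. If $J$ is $L$-Lipschitz and one chooses $\delta=\epsilon/(L\sqrt d)$ as in [1], so that $|J^{\delta_k}-J|\le\epsilon$, then the dimension returns through $\delta$. The episode count has an explicit factor $d^2$ in place of the $d^3$ of [1, Theorem 1], and a factor $\epsilon^{-6}$ in place of $\epsilon^{-5}$.

**Remark 1.** Suppose that the policies are unchanged when $\theta$ is multiplied by a positive number. This holds when each agent takes the action that maximizes a score linear in $\theta_i$, which includes tabular policies. Then

$$\Gamma\big((\delta/\delta_k)\theta^k,\delta\big)=(\delta_k/\delta)^2\,\Gamma(\theta^k,\delta_k).$$

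The rescaled iterates thus satisfy (4) for the single objective $J^\delta$, the true value of the randomized policy being executed.

### C. Optimality of the Rate

Define

$$\kappa(\mathcal G_C)=\max\Big\{\frac1N\sum_i\frac{|S_i|^2}{|D_i|}:\ S_i\subseteq D_i\text{ pairwise disjoint}\Big\}.$$

We have $\kappa=1$ if some agent reaches all others, and $\kappa\ge1/D$ if all $|D_i|\le D$.

**Theorem 2.** *Fix $\mathcal G_C$, $B$, $\delta$ and $K$, and let all $d_i$ equal a sufficiently large $m$. Consider any randomized centralized algorithm that plays $K$ adaptively chosen parameters, observes all returns, and outputs $\theta$ and a radius $\delta'\in(0,\delta]$. There is a problem on $\mathcal G_C$ satisfying Assumption 1 for which*

$$\mathbb E\,\Gamma(\theta,\delta')\ge\frac{\kappa(\mathcal G_C)\,B^2}{40\,\delta^2\sqrt K}.$$

*Proof.* By scaling, take $B=\delta=1$. Put $\sigma=K^{-1/4}$ and fix sets $S_i$ attaining $\kappa$. For $x\in\mathbb R^m$ and $w\in\mathbb R^{2m}$, define

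$$\varphi(x)=m^{-1/2}(\cos x_l,\sin x_l)_{l\le m},\qquad G_w(x)=\langle w,\varphi(x)\rangle.$$

Then $\|\varphi(x)\|=1$ and $\|\nabla G_w(x)\|\le\|w\|/\sqrt m$.

Draw independent $w_i\sim\mu$. When agent $i$ plays parameter $x_i$, let $Y_i=\sigma G_{w_i}(x_i)+\zeta_i$, where the $\zeta_i$ are fresh independent standard normals. Every agent in $S_i$ receives the return $\operatorname{sign}Y_i$. Agents in no $S_i$ receive zero.

This is a problem on $\mathcal G_C$ with $\gamma=1$ and $T=N+1$. Agent $i$ takes the action $x_i$, and its next state records $\operatorname{sign}Y_i$. States then copy the records of their in-neighbors, and rewards are paid at the last step. With $\Phi$ the normal distribution function and $F_w=2\Phi(\sigma G_w)-1$, we have

$$\nabla_iJ^{\delta'}(\theta)=|S_i|\,\nabla F_{w_i}^{\delta'}(\theta_i).$$

Fix $i$ and write $w=w_i$. It suffices to show that $\mathbb E\|\nabla F_w^{\delta'}(\theta_i)\|^2\ge\sigma^2/40$, where the expectation includes the prior.

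Let the *data* consist of the algorithm's random seed and all values $Y$ in all episodes. The output is a function of the data. Given the data, $w$ is Gaussian with some mean $\hat w$ and covariance $\Sigma\preceq I$. An episode lowers $\operatorname{tr}\Sigma$ by $\sigma^2\|\Sigma\varphi\|^2/(1+\sigma^2\varphi^\top\Sigma\varphi)\le\sigma^2$. Hence

$$\mathbb E\|\hat w\|^2=\mathbb E\operatorname{tr}(I-\Sigma)\le\sqrt K.$$

Let $x=\theta_i+\delta'u$ with an independent $u\sim\mu$. Then $\mathbb E(\sigma G_w(x))^2\le\sigma^2(\sqrt K+1)\le2$, and Jensen's inequality gives

$$\mathbb E\,\Phi'(\sigma G_w(x))\ge e^{-1}/\sqrt{2\pi}.\tag{7}$$

Next let $w'=w-\hat w+z$, where, given the data, $z\sim\mathcal N(0,I-\Sigma)$ is independent of $w$ and $u$. Then $w'\sim\mu$ is independent of the data and of $u$, and $\mathbb E\|w-w'\|^2\le2\sqrt K$. Replacing $w$ by $w'$ thus changes $\nabla G_w(\theta_i)$ and $\nabla G_w(x)$ by $o(1)$ in $L^2$. Here $o(1)$ refers to $m\to\infty$ and is uniform over algorithms.

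Given the data, $\langle\nabla G_{w'}(\theta_i),\nabla G_{w'}(x)\rangle$ is the average of $m$ independent terms $p_l\big(p_l\cos(\delta'u_l)+q_l\sin(\delta'u_l)\big)$, where $p_l,q_l,u_l$ are independent standard normals. Each term has mean $e^{-\delta'^2/2}$ and second moment at most $3$. It follows that

$$\mathbb E\big|\langle\nabla G_w(\theta_i),\nabla G_w(x)\rangle-e^{-\delta'^2/2}\big|=o(1),\qquad\mathbb E\|\nabla G_w(\theta_i)\|^2=1+o(1).$$

Since $\nabla F_w=2\sigma\Phi'(\sigma G_w)\nabla G_w$ and $\Phi'$ is bounded, (7) yields

$$\mathbb E\langle\nabla F_w^{\delta'}(\theta_i),\nabla G_w(\theta_i)\rangle\ge\frac{2\sigma e^{-3/2}}{\sqrt{2\pi}}-o(1).$$

By the Cauchy–Schwarz inequality, $\mathbb E\|\nabla F_w^{\delta'}(\theta_i)\|^2\ge2\sigma^2/(\pi e^3)-o(1)$. This exceeds $\sigma^2/40$ for large $m$. Some realization of $(w_i)$ attains the resulting bound on $\mathbb E\Gamma$. ∎

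**Remark 2.** If agent $1$ reaches all others, the proof with $S_1=\mathcal V$ gives $\mathbb E\|\nabla_1J^{\delta'}\|^2\ge N^2B^2/(40\delta^2\sqrt K)$. Suppose that $1/|D_i|$ in (2) is replaced by a weight $\omega(|D_i|)$. A bound independent of the graph and the dimension is then possible only if $\omega(n)=O(1/n)$.

### D. Discussion of Deterministic Evaluation

We now ask whether local value-functions could be evaluated cheaply without sampling. A *deterministic evaluation* is a protocol that ends with each agent $i$ knowing $\sum_jM_{ij}W_j$, for a fixed real matrix $M$. Bits travel along coordination edges in either direction, on a schedule fixed in advance. Each bit is an arbitrary function of what its sender knows. The protocol need only work for returns in $\{-B,B\}$.

Used in the one-point oracle of [1], this signal has mean $\sum_{j\in D_i}M_{ij}\nabla_iJ_j^\delta$. We therefore call the evaluation *unbiased* if $M_{ij}=1$ whenever $j\in D_i$. The other entries are unrestricted.

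There are two obvious choices. Exact local values cost at most $N^2$ bits, by forwarding each return to its ancestors. The global value, with all $M_{ij}=1$, costs $O(N\log N)$ bits on a weakly connected graph. On some graphs there is essentially no compromise between them.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $c>0$ and arbitrarily large weakly connected acyclic graphs with the following properties.*

*(i) The graph has at most $4N$ edges, and $|D_i|\le N^{1-c}$ for all $i$.*

*(ii) There are sets $\mathcal X,\mathcal Y$ of at least $cN$ agents each such that every unbiased deterministic evaluation using at most $N^{2-\epsilon}$ bits has $M_{ij}=1$ for all but a fraction $N^{-c}$ of the pairs $(i,j)\in\mathcal X\times\mathcal Y$.*

*Proof.* Let $t=\lceil3/\epsilon\rceil$. Choose an integer $C$ with $q=2C+1\ge104^t$, and put $Q=\{-C,\dots,C\}$. For a large integer $h$, let $m=th$ and $n=q^m$. Split each $x\in Q^m$ into blocks $x^1,\dots,x^t\in Q^h$.

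The sources $\mathcal X$ and the sinks $\mathcal Y$ are two copies of $Q^m$. For each $r\le t$ and $a\in Q^h$, add a hub $(r,a)$ and a directed path $\mathcal P_{r,a}$ on $n^{1-1/t}$ vertices. Add the following edges:

- from each source $x$ to the start of $\mathcal P_{r,x^r}$, for each $r$;
- from the end of $\mathcal P_{r,a}$ to the hub $(r,a')$, whenever $\langle a,a'\rangle\ge h$;
- from the hub $(r,y^r)$ to the sink $y$, for each $r$ and $y$.

The graph is acyclic and weakly connected. It has $N=(t+2)n+tn^{1/t}$ vertices and at most $4tn\le4N$ edges. Source $x$ reaches sink $y$ exactly when $\langle x^r,y^r\rangle\ge h$ for some $r$. In particular,

$$\langle x,y\rangle\ge m\quad\Longrightarrow\quad M_{xy}=1.\tag{8}$$

By Hoeffding's inequality, a source reaches at most $tn\,e^{-h/(2C^4)}$ sinks. It reaches $O(n^{1-1/t})$ other vertices. Every path vertex is a descendant of a source, and a hub has $1+n^{1-1/t}$ descendants. Since $h$ is proportional to $\ln n$, (i) holds for small $c$.

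For (ii), put $\beta=e^{-m/(2C^4)}$, which is a fixed negative power of $n$. Suppose that more than $2\beta n^2$ source–sink pairs have $M_{xy}\ne1$. By Hoeffding's inequality, at most $\beta n^2$ pairs have $\langle x,y\rangle<-m$. So at least $\beta n^2\ge2^{-m}n^2$ pairs satisfy both $M_{xy}\ne1$ and $\langle x,y\rangle\ge-m$.

Classify these pairs by $(x+y,\|x\|^2)$. For large $m$ there are at most $(2q)^m(mC^2+1)\le4^mn$ classes. Some class therefore has at least $n/8^m$ pairs, and within it $x$ determines $y$. The number of $z\in\mathbb Z^m$ with $\|z\|^2<4m$ is at most

$$e^m\Big(\sum_{a\in\mathbb Z}e^{-a^2/4}\Big)^m\le\big(e(1+2\sqrt\pi)\big)^m\le13^m.$$

We can thus choose greedily at least $n/104^m\ge n^{1-1/t}$ pairs of the class whose sources are at squared distance at least $4m$ from one another. Any two distinct chosen pairs $(x,y)$ and $(x',y')$ satisfy

$$\langle x,y'\rangle=\langle x,x+y-x'\rangle=\langle x,y\rangle+\tfrac12\|x-x'\|^2\ge m.$$

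By (8), the matrix $(M_{xy}-1)$ is diagonal on the chosen rows and columns, with nonzero diagonal. The block $M_{\mathcal X\times\mathcal Y}$ therefore has rank $\varrho\ge n^{1-1/t}-1$.

Choose $\varrho$ sinks with linearly independent columns in this block. Vary their returns over $\{-B,B\}$ and fix all other returns. The vector of source outputs takes $2^\varrho$ distinct values.

For each $s<n^{1-1/t}$, the $s$-th edges of all the paths form a cut between sources and sinks. The source outputs are determined by the bits that cross this cut toward the sources, so at least $\varrho$ bits cross it. These cuts are edge-disjoint. The protocol thus sends at least $(n^{1-1/t}-1)^2$ bits, which exceeds $N^{2-\epsilon}$ for large $n$. Decreasing $c$ if necessary completes the proof. ∎

In these graphs each agent affects a vanishing fraction of the network. Yet any cheap unbiased evaluation hands almost every source the returns of almost all sinks at full weight. On the same graphs, Lemma 2 gives an unbiased gradient direction, built only from descendants' returns, with fewer than $N$ bits.

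## V. A Ring Network Example

The second example of [1] uses a ring of even size $N$ in which every odd agent points to its two neighbors. Simulations there indicate that local evaluation scales better than global evaluation. On this graph we can prove such a separation against all algorithms.

**Proposition 1.** *Let $N\ge4$ be even and let all $d_i=1$. Suppose that an algorithm outputs $(\theta,\delta')$, with $\delta'\le\delta$ and $\mathbb E\Gamma(\theta,\delta')\le B^2/(300\delta^2)$, for every problem on the ring satisfying Assumption 1.*

*(i) If it learns only from the global returns $\sum_jW_j$, then it uses at least $N/(4\log_2N)$ episodes.*

*(ii) If it is distributed, with a message schedule independent of the data, then it sends at least $N/4$ bits in expectation.*

*Proof.* For odd $i$, draw independent uniform phases $\phi_i\in\{0,\pi/2\}$. Agent $i$ takes the action $\theta_i$ and receives zero. Agent $i+1$ receives $\pm B$ with mean $B\sin(\theta_i/\delta+\phi_i)$. Then $|D_i|=3$ and

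$$|\nabla_iJ^{\delta'}(\theta)|^2\ge\frac{B^2}{e\delta^2}\cos^2(\theta_i/\delta+\phi_i).$$

The two possible values of the squared cosine add up to one. Guess $\phi_i$ from $\theta_i$ by choosing the phase with the smaller value. If a fraction $p$ of the $N/2$ guesses is wrong, then $\Gamma\ge pB^2/(12e\delta^2)$. Hence $\mathbb Ep\le12e/300<0.109$.

The binary entropy of $0.109$ is less than half a bit. By Fano's inequality and the independence of the phases, the odd agents' outputs carry at least $N/4$ bits of information about the phases.

A global return takes at most $N/2+1\le N$ values, which proves (i). The odd agents have no in-neighbors and zero rewards, so they can learn about the phases only from messages. This proves (ii). ∎

Algorithm 1 reaches this accuracy with $O(1)$ episodes and $O(N)$ bits in total. Both orders are optimal.

## VI. Conclusions

Sampling local value-functions through a common random order gives a per-agent convergence rate that is uniform over all directed coordination graphs, with one bit per agent per episode. The rate is optimal whenever $\kappa(\mathcal G_C)$ is bounded below. In contrast, unbiased deterministic evaluation over the coordination links can require nearly quadratic communication to remain local.

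The guarantees concern stationarity of the smoothed objective, averaged over agents, and do not assert global optimality. Two questions remain open: the exact rate on graphs with small $\kappa$, and whether the rate $K^{-1/2}$ persists when the returns only have finite variance.
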